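# Attaining the Greenbaum and Pseudospectral Convergence Bounds up to Polylogarithmic Factors without Global Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipelined Krylov subspace methods overlap global reductions with matrix-vector products, but they cannot finish before a reduction has crossed the machine. This work shows that adapting to an unknown spectrum requires no global reduction, even in floating point arithmetic. Let $A$ be any $n\times n$ matrix with $\|A\|\le1$, distributed over its sparsity graph, and let $\eta=2^{-L}\le1/n$. Suppose that some polynomial of degree $k\le1/\eta$ with $p(0)=1$ is bounded by $1/2$ on the $\eta$-pseudospectrum of $A$. We give a randomized solver whose only parameter is $L$ and whose messages travel only between neighbours. With probability at least $1-\eta$ it reaches relative residual $\eta$ after $O(kL^{12})$ exchanges of $O(L^4)$-bit numbers, whatever the diameter of the graph. For symmetric matrices this matches Greenbaum's bound for finite precision Conjugate Gradients up to a polylogarithmic factor. Up to that factor it is worst-case optimal for every prescribed union of eigenvalue intervals. The polynomial may differ between neighbourhoods, and on some matrices the solver needs exponentially fewer steps than any unpreconditioned Krylov subspace method. The result concerns communication: local work is polynomial in $k$, $L$ and the node degree, and the constants are far from practical.

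**Index Terms.** Krylov subspace methods, Global communication, Latency hiding, Conjugate Gradients, GMRES, Newton basis, Numerical stability, Pseudospectra.

## 1 Introduction

Krylov subspace methods such as Conjugate Gradients (CG) [1] and GMRES [2] exploit gaps, clusters and outliers in the spectrum of $A$ without being told where these lie. They obtain this information from dot products. On a distributed machine each dot product is a global reduction, whereas a sparse matrix-vector product (SPMV) involves only neighbouring processors.

Much research aims to lower the price of these reductions. The $s$-step methods group them [3], [4], and pipelined methods overlap them with computation [5], [6], [7]. The starting point of this work is the p($l$)-CG method of Cools, Cornelis and Vanroose [8]. It runs $l$ products ahead of its reductions by means of a Newton basis $\prod_j(A-\sigma_jI)v$. Three restrictions are visible in [8]. The shifts $\sigma_j$ come from global eigenvalue estimates. Longer pipelines make the basis ill-conditioned and can delay convergence. Finally, the reductions are still present, and in the third benchmark of [8] their cost ends the scaling of the method.

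Behind these restrictions lies a basic question: *in finite precision, is any global communication needed to converge as fast as the Krylov subspace bounds predict?*

The methods known to us leave this question open. Adaptive Chebyshev iteration [9], hybrid GMRES [10] and the adaptive Akhiezer iteration [11] learn their parameters from global norms or dot products. Accelerated gossip methods assume spectral information in advance [12], and decentralized CG retains global sums [13]. Componentwise extrapolation [14] and finite-time consensus [15] avoid reductions, but their classical termination guarantees concern exact arithmetic and the degree of a minimal polynomial. Fast distributed Laplacian solvers [16] use the structure of that matrix class, and their bounds are at least the network diameter.

This work shows that the answer is no, up to polylogarithmic factors in the number of steps and in the precision. For symmetric matrices the benchmark is Greenbaum's bound on small intervals around the eigenvalues [17], [18]. For general matrices it is the pseudospectral bound for GMRES [19]. Both are independent of the right-hand side.

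The solver splits the right-hand side over clusters of nodes, and each cluster finds its own shifts. The main difficulty is that a cluster has no usable spectrum of its own. Truncating $A$ can create eigenvalues in the spectral gaps that make the problem easy. Without truncation, distant eigenvectors have tails in the cluster that are too faint to measure, while the basis polynomials can be exponentially large at their eigenvalues. We prove that approximate resolvents, verified only on a neighbourhood of the cluster, control all the polynomials and rounding errors that occur inside it (Lemma 4). We then show that polylogarithmically many rounds of such verification suffice (Lemma 7).

Section 2 describes the model and states the main theorem. Section 3 analyzes rounding errors in a Newton basis under local information. Section 4 derives the solver and proves the theorem. Section 5 gives a lower bound and a comparison with Krylov subspace methods, and Section 6 concludes.

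## 2 Linear solvers without global reductions

### 2.1 Nearest-neighbour computations in finite precision

The unknowns are the $n$ nodes of an undirected graph, and $A_{vw}\neq0$ only if $v=w$ or $v,w$ are adjacent. Node $v$ holds row $v$ of $A$, the entry $b_v$, a distinct name of $O(\log n)$ bits and private random bits. In one *step* every node computes locally and exchanges $O(1)$ floating point numbers with each neighbour. A step thus has the communication pattern of one SPMV. Delivering a global dot product to all nodes takes at least as many steps as the diameter.

We write $\mathcal B(S,r)$ for the set of nodes within distance $r$ of $S$. Vector and matrix norms are Euclidean, and $\|f\|_E=\max_{t\in E}|f(t)|$. Vectors are computed in complex floating point arithmetic with unit roundoff $\epsilon$, disregarding underflow and overflow. Bars mark computed quantities.

All nodes know an integer $L$, and $\eta=2^{-L}$. Throughout we assume that
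$$\|A\|\le1,\qquad n\le1/\eta,$$
and that $L$ exceeds a sufficiently large absolute constant. All implied constants are absolute.

### 2.2 The convergence benchmark and the main result

Let $\Lambda_\eta(A)=\{\zeta\in\mathbb C:\sigma_{\min}(\zeta I-A)\le\eta\}$ and define
$$k_\eta(A)=\min\{\deg p:\ p(0)=1,\ |p|\le\tfrac12\text{ on }\Lambda_\eta(A)\}.$$
Every point of $\Lambda_\eta(A)$ is an eigenvalue of some complex matrix $A+\Delta$ with $\|\Delta\|\le\eta$. A residual polynomial that halves all residuals for all these matrices therefore has degree at least $k_\eta(A)$.

**Theorem 1.** *There is an absolute constant $C_0$ such that Algorithm 1, run with $\epsilon=2^{-C_0L^4}$, has the following property. Let $1\le k\le1/\eta$. Suppose that for every node $v$ there is an $n\times n$ matrix $A_v$ with*
$$\|A_v\|\le1,\qquad k_\eta(A_v)\le k,\qquad A_ve_w=Ae_w\quad\text{for all }w\in\mathcal B(v,C_0kL^8). \tag{1}$$
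*Then for every $b$, with probability at least $1-\eta$, the vector $\bar x$ held by the nodes after $O(kL^{12})$ steps satisfies*
$$\|b-A\bar x\|\le\eta\|b\|$$
*and does not change afterwards. Up to that time each node performs a number of bit operations polynomial in $k$, $L$ and its degree. The algorithm is given neither $k$ nor the matrices $A_v$.*

Taking $A_v=A$ shows that the theorem applies whenever $k_\eta(A)\le k$. Hypothesis (1) can be much weaker, as Section 5.2 shows.

**Remark 1. Greenbaum's bound.** Let $A$ be symmetric, with eigenvalues in a finite union $\mathcal I$ of closed intervals of length at least $\eta'\le1$, where $0\notin\mathcal I$. Let $k=k(\mathcal I)$ be the least degree of a polynomial with $p(0)=1$ and $|p|\le1/2$ on $\mathcal I$. By Markov's inequality and Taylor's formula, $|p^2|\le\frac14\exp(8k^2\eta/\eta')$ within distance $\eta$ of $\mathcal I$. Hence $k_\eta(A)\le2k$ for $\eta\le\eta'/(12k^2)$, and the solver needs
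$$O\big(k\log^{12}(nk/\eta')\big)\ \text{steps}. \tag{2}$$

**Remark 2. Scaling.** Any common upper bound for $\|A\|$ can be used to normalize the matrix. An overestimate by a factor $2^{O(L)}$ is compensated by increasing $L$ by a constant factor.

### 2.3 Scope and limitations

Theorem 1 counts communication steps, and its exponents have not been optimized. It uses $O(L^4)$ bits where analyses of finite precision CG use $O(L)$. It does not compete with exact arithmetic CG, or with CG on a favourable right-hand side. No node learns that all other nodes have finished, since that would itself be a global operation.

## 3 Analyzing rounding errors in a Newton basis

In this section $l$ is a power of two with $10L\le l\le\eta^{-2}/2$. We study the recurrence
$$z_0=y,\qquad z_{j+1}=(A-\sigma_jI)z_j,\qquad0\le j<l, \tag{3}$$
which is used in [8] to fill the pipeline. Thus $z_j=P_j(A)y$ with $P_j(t)=\prod_{i<j}(t-\sigma_i)$.

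### 3.1 Polynomials on unions of squares

Let $X=[-2,2]^2\subset\mathbb C$ and $s_{\min}=\eta/128$. A *cell* is a closed square of side at least $s_{\min}$ obtained by repeatedly quartering $X$. A *region* is a nonempty union of cells.

Let $\nu\le\eta^{-2}$ be a power of two and let $\deg f\le\nu$. On a square $Q$ of side $s$, Markov's inequality along horizontal segments gives $\|f'\|_Q\le2\nu^2\|f\|_Q/s$. For a region $E$, Taylor's formula then gives
$$|f(\zeta)|\le2\|f\|_E\qquad\text{if }\operatorname{dist}(\zeta,E)\le2\eta^6. \tag{4}$$

Put $f_\zeta(t)=(f(\zeta)-f(t))/(\zeta-t)$. Estimating the quotient directly when $|\zeta-t|\ge\eta^6$, and applying (4) to $f'$ otherwise, yields
$$\|f_\zeta\|_E\le\eta^{-7}\|f\|_E\qquad(\zeta\in E). \tag{5}$$

The *mesh* of a square consists of the points that divide its sides into $4\nu^2$ equal parts. By the maximum principle and Markov's inequality, $\|f\|_Q$ is at most twice the maximum of $|f|$ on the mesh.

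The first lemma is a standard use of approximate Fekete points, cf. [20]. Here and below, *polynomial time* means polynomial in the degree, in $L$ and in the number of cells.

**Lemma 1.** *For a region $E$ one can compute in polynomial time a polynomial $F$ of degree $\nu$, with distinct zeros in $E$ and $1/4\le\|F\|_E\le1$, such that*
$$|f(\zeta)|\le\eta^{-9}\|f\|_E\,|F(\zeta)|\qquad\text{if }\deg f\le\nu,\ \operatorname{dist}(\zeta,E)\ge\eta^6. \tag{6}$$

*Proof.* Choose $\nu$ distinct mesh points $\sigma_i$ of the cells of $E$, with Lagrange polynomials $\ell_i$. While $|\ell_i(t)|>2$ at some mesh point $t$, replace $\sigma_i$ by $t$. Each exchange at least doubles the modulus of the Vandermonde determinant. Distinct mesh points are $\eta^{O(1)}$ apart, so there are $O(\nu^2L)$ exchanges. At termination $\|\ell_i\|_E\le4$.

Let $\omega(t)=\prod_i(t-\sigma_i)$. Since $\operatorname{diam}X<6$, we have $\|\omega\|_E\le24|\omega'(\sigma_i)|$, and therefore
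$$|\ell_i(\zeta)|\le24\eta^{-6}|\omega(\zeta)|/\|\omega\|_E.$$
Write $f=a\omega+\sum_if(\sigma_i)\ell_i$. Then $|a|\,\|\omega\|_E\le(1+4\nu)\|f\|_E$, so
$$|f(\zeta)|\le(5\nu+24\nu\eta^{-6})\,\|f\|_E\,|\omega(\zeta)|/\|\omega\|_E.$$
Take for $F$ the multiple of $\omega$ by a power of two whose maximum on the mesh lies in $(1/4,1/2]$. ∎

### 3.2 Choice and ordering of the shifts

Stability of (3) depends on the order of the shifts [21], [22]. We need a bound that is uniform over all regions, and obtain it from multipole expansions [23] and the Beck–Fiala theorem [24]. That theorem states that for real vectors with $\|u_i\|_1\le a$ one can find signs in polynomial time with $\|\sum_i\pm u_i\|_\infty\le2a$.

**Lemma 2.** *For a region $E$ one can compute in polynomial time shifts $\sigma_0,\dots,\sigma_l\in E$ with the following property. There are $c\in[\eta^2,6]$ and $D=O(L^4)$ such that, for $0\le i\le j\le l$ and $\deg f\le l$,*
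$$\|P_j/P_i\|_E\le2^Dc^{\,j-i},\qquad|f[\sigma_0,\dots,\sigma_j]|\le2^Dc^{-j}\|f\|_E, \tag{7}$$
*where the brackets denote divided differences.*

*Proof.* Take the points of Lemma 1 for $\nu=2l$, and put $c=\|\omega\|_E^{1/\nu}$. The region contains a disc of radius $s_{\min}/2$, so $c\in[\eta^2,6]$. Let $\Gamma$ be the boundary of $E+[-\eta^6,\eta^6]^2$. It has length $O(\eta^{-6})$. By (4), and by (6) with $f=1$,
$$\ln|\omega(\zeta)|=\nu\ln c+O(L)\qquad(\zeta\in\Gamma). \tag{8}$$

Consider the half-open dyadic squares $Q$ of the plane with sides $s$ between $\eta^6/4$ and $1$, and denote their centres by $c_Q$. To each point $\sigma$ attach a real vector $u_\sigma$. For $Q\ni\sigma$ and $0\le j\le2L$ it holds the real and imaginary parts of $((\sigma-c_Q)/s)^j$. Its entries for the other squares are zero. Since $|\sigma-c_Q|\le s/\sqrt2$, we have $\|u_\sigma\|_1=O(L)$.

Fix $\zeta\in\Gamma$ and call $Q$ *far* if $|\zeta-c_Q|\ge2s$. Every point $\sigma$ lies in a far square of the smallest size, hence in exactly one maximal far square. A maximal far square has side $1$ or a parent that is not far. So only $O(1)$ of each size meet $X$. On a far square,
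$$\ln|\zeta-\sigma|=\ln|\zeta-c_Q|-\operatorname{Re}\sum_{j\ge1}\frac1j\Big(\frac{s}{\zeta-c_Q}\Big)^j\Big(\frac{\sigma-c_Q}{s}\Big)^j.$$
Consequently there is a vector $a_\zeta$ with $\|a_\zeta\|_1=O(L^2)$ such that, for every point $\sigma$,
$$\ln|\zeta-\sigma|=\langle a_\zeta,u_\sigma\rangle+O(\eta^2). \tag{9}$$

Pair the points and apply the Beck–Fiala theorem to the differences of their vectors. This splits the points into two equal halves whose vector sums differ by $O(L)$ in the maximum norm. Place one half before the other and order each half recursively. By induction on the depth, the sum over each resulting block deviates by $O(L)$ from its proportional share of the total.

A prefix is a union of $O(L)$ blocks, so its deviation is $O(L^2)$. With (8) and (9),
$$\ln|P_j(\zeta)|=j\ln c+O(L^4)\qquad(\zeta\in\Gamma,\ 0\le j\le\nu).$$
The first bound in (7) follows from the maximum principle. The second follows from $f[\sigma_0,\dots,\sigma_j]=\frac1{2\pi\mathrm i}\oint_\Gamma f/P_{j+1}\,d\zeta$. ∎

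### 3.3 Local rounding error behavior

For a set $S$ of nodes and a polynomial $f$, define
$$|f|_S=\max\{\|f(A)y\|:\ \|y\|=1,\ \operatorname{supp}y\subset S\}.$$
We say that a region $E$ *controls* $S$ if
$$|f|_S\le\eta^{-8}\|f\|_E\qquad\text{whenever }\deg f\le l. \tag{10}$$
Such a region need not contain the spectrum of $A$.

**Lemma 3.** *Let $E$ control $\mathcal B(\operatorname{supp}y,l)$, and compute (3) with the shifts of Lemma 2. If $C_0$ is large enough, then for $\deg f\le l$ the Newton form $\sum_jf[\sigma_0,\dots,\sigma_j]\bar z_j$, evaluated in floating point arithmetic, differs from $f(A)y$ by at most*
$$2^{O(L^4)}\epsilon\,\|f\|_E\|y\|.$$
*For $\xi\in\{0,\pm1\}^n$ the same bound holds for the approximation of $\xi^Tf(A)y$ formed from the computed numbers $\xi^T\bar z_j$. The implied constant does not depend on $C_0$.*

*Proof.* The computed vectors satisfy $\bar z_{j+1}=(A-\sigma_jI)\bar z_j+\theta_j$ with $\|\theta_j\|\le\eta^{-2}\epsilon\|\bar z_j\|$. This bound also covers rounding the entries of $A$ to multiples of $\epsilon$, which we assume is done. Operations on zeros are exact, so $\theta_j$ is supported in $\mathcal B(\operatorname{supp}y,j+1)$. Thus (10) applies to every term of
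$$\bar z_j=P_j(A)y+\sum_{i<j}(P_j/P_{i+1})(A)\,\theta_i.$$
Induction on $j$ with (7) gives
$$\|\bar z_j\|\le2\eta^{-8}2^Dc^j\|y\|,\qquad\|\bar z_j-P_j(A)y\|\le\eta^{-22}4^D\epsilon\,c^j\|y\|.$$
Multiply by the bound (7) for the divided differences and sum over $j$. The powers of $c$ cancel. The bound for $\|\bar z_j\|$ likewise covers the rounding of coefficients, sums and dot products. ∎

### 3.4 Control from local information

A *certificate* for a cell $Q$ on a set $S$ is a polynomial $\rho_Q(\zeta,t)$, of degree less than $l$ in $t$, such that $\rho_Q$ and $h_Q=1-(\zeta-t)\rho_Q$ satisfy
$$|\rho_Q(\zeta,\cdot)|_S\le\eta^{-6},\qquad|h_Q(\zeta,\cdot)|_S\le\eta^{10}\qquad(\zeta\in Q). \tag{11}$$
It approximates the resolvent on vectors supported in $S$ and says nothing about other vectors. In particular, a certified cell may contain eigenvalues of $A$.

**Lemma 4.** *Let $S\ne\emptyset$ and let $X$ be tiled by cells. Discard some cells, each of which has a certificate on $\mathcal B(S,2l)$, and let $E$ be the union of the others. Then $E$ is nonempty and controls $S$.*

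*Proof.* Treat the exterior of $X$ as one more discarded piece, with $\rho_\infty=\sum_{j<l}t^j\zeta^{-j-1}$ and $h_\infty=(t/\zeta)^l$. These satisfy (11) on $\partial X$, because $\|A\|\le1$ and $|\zeta|\ge2$ there.

On each segment of $\partial E$, let $\rho$ and $h$ be the functions of the adjacent discarded piece. Define the polynomial
$$J(t)=\frac1{2\pi\mathrm i}\oint_{\partial E}\rho(\zeta,t)\,d\zeta.$$
We have $\frac1{2\pi\mathrm i}\oint_{\partial X}\rho_\infty\,d\zeta=1$, and $\oint_{\partial Q}\rho_Q\,d\zeta=0$ for each discarded cell. Subtracting the latter integrals from the former shows that $1-J$ is a sum of integrals $\pm\frac1{2\pi\mathrm i}\int(\rho_Q-\rho_{Q'})\,d\zeta$ over the segments shared by two discarded pieces. On such a segment,
$$\rho_Q-\rho_{Q'}=h_{Q'}\rho_Q-h_Q\rho_{Q'}.$$
All segments together have length at most $\eta^{-2}$. A factor $\rho_Q(\zeta,A)$ spreads a support by less than $l$, so (11) gives
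$$|1-J|_{\mathcal B(S,l)}\le\eta^2. \tag{12}$$
In particular $J\ne0$, so $E$ is nonempty.

Let $\deg f\le l$. From $f(t)=f(\zeta)-(\zeta-t)f_\zeta(t)$ we get $f(t)\rho=f(\zeta)\rho+hf_\zeta-f_\zeta$. The last term is a polynomial in $\zeta$ and integrates to zero. Hence
$$f(t)=(1-J(t))f(t)+\frac1{2\pi\mathrm i}\oint_{\partial E}\big(f(\zeta)\rho(\zeta,t)+h(\zeta,t)f_\zeta(t)\big)\,d\zeta. \tag{13}$$

Let $M$ be the maximum of $|f|_S$ over polynomials with $\deg f\le l$ and $\|f\|_E=1$. It is finite because the space is finite-dimensional. Evaluate (13) at $A$ and apply it to a unit vector $y$ supported in $S$. The vectors $f(A)y$ and $f_\zeta(A)y$ are supported in $\mathcal B(S,l)$. By (5), (11) and (12),
$$M\le\eta^2M+\frac{\eta^{-2}}{2\pi}\big(\eta^{-6}+\eta^{10}\eta^{-7}M\big).$$
The terms containing $M$ on the right total less than $M/2$. Therefore $M\le\eta^{-8}$. ∎

## 4 Deriving the nearest-neighbour solver

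### 4.1 Forming clusters

We use the random delay construction of Miller, Peng and Xu [25], which follows earlier work of Linial and Saks [26].

**Lemma 5.** *For an integer $R\ge1$ the nodes can be partitioned into clusters in $O(RL)$ steps. Each cluster has a leader and a spanning tree of depth $O(RL)$. For every node $v$, the ball $\mathcal B(v,R)$ lies in one cluster with probability at least $1/3$.*

*Proof.* Let $q$ be the largest power of $1/2$ not exceeding $1/(4R+2)$. Each node $w$ draws an independent integer $g_w\ge0$ with $\Pr(g_w\ge j)=(1-q)^j$. Node $v$ joins the $w$ that maximizes $g_w-\operatorname{dist}(v,w)$, with ties decided by name. If $w$ wins at $v$, it wins along every shortest path from $w$ to $v$.

Given the other variables, the event that $w$ wins at $v$ has the form $g_w\ge j_0$ with $j_0\ge0$. Conditionally on it, $g_w\ge j_0+2R+1$ has probability $(1-q)^{2R+1}\ge1/2$. In that case $w$ wins on all of $\mathcal B(v,R)$. Summing over $w$ gives probability at least $1/2$.

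Now cap all $g_w$ at $4L/q$, which changes the outcome with probability at most $ne^{-4L}<1/6$. Node $w$ starts spreading its name at time $4L/q-g_w$. Each node adopts and forwards only the first name to reach it, with the same tie rule. This constructs the clusters and their trees. ∎

### 4.2 The algorithm

For a trial degree $k$, let $N$ be the smallest power of two with $N\ge C_1kL^3$, and let $m$ be the smallest power of two with $m\ge16L$. Here $C_1$ is a large absolute integer, fixed in Lemma 7. Set
$$T=C_1L^3,\qquad l=mN=O(kL^4),\qquad R=3l(T+1)=O(kL^7).$$
For $k\le1/\eta$ and large $L$, this $l$ satisfies the assumptions of Section 3.

**Algorithm 1. Solver without global communication.** Input: $A$, $b$, $L$.

1. Set $\bar x=0$ and mark all nodes *open*.
2. For $k=1,2,4,\dots,1/\eta$, repeat lines 3–6 a total of $6L$ times.
3. Form clusters by Lemma 5. The *core* $\mathcal C$ of a cluster consists of its open nodes $v$ for which $\mathcal B(v,R)$ lies in the cluster. Put $S_i=\mathcal B(\mathcal C,3l(T+1-i))$ for $0\le i\le T+1$. Clusters with nonempty cores execute lines 4–6 in parallel.
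4. Let $E_0$ consist of the single cell $X$.
5. For $i=0,\dots,T-1$:
   - The leader computes the polynomial $F_i$ of Lemma 1 for $E_i$ with $\nu=N$. It sends the shifts of Lemma 2 for $E_i$ down the tree.
   - The nodes draw $90L$ independent pairs of random sign vectors, $y$ on $S_{i+1}$ and $\xi$ on the cluster. For each pair they run (3) and sum the numbers $\xi^T\bar z_j$, $0\le j\le l$, up the tree.
   - The leader *examines* each cell of $E_i$ as described below. The remaining cells form $E_{i+1}$. If none remain, the cluster abandons this repetition.
6. The leader computes $F_T$ for $E_T$. If $|F_T(0)|\ge\eta^{-24}$, put $f(t)=(1-F_T(t)/F_T(0))/t$. The cluster then evaluates $f(A)b_{\mathcal C}$ in the Newton basis for $E_T$, adds the result to $\bar x$, and *closes* the nodes of $\mathcal C$. Here $b_{\mathcal C}$ is $b$ with the entries outside $\mathcal C$ set to zero.

To examine a cell $Q$ of side $s$, let $Q^*$ be the concentric square of side $8s$. Let $\zeta_Q$ maximize $|F_i|$ on the mesh of $Q^*$. Every point of $Q$ is within $7s$ of $\zeta_Q$. If $|F_i(\zeta_Q)|<\eta^{-24}$, the cell is kept. Otherwise it is *tested*, using
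$$d=16s,\qquad\psi(t)=\frac{F_i(t)}{F_i(\zeta_Q)},\qquad\varphi(t)=d\,\frac{1-\psi(t)}{\zeta_Q-t}. \tag{14}$$
From the sums it has received, the leader estimates $\xi^T\varphi(A)^jy$ for $1\le j\le m$ and for all pairs $(\xi,y)$, as in Lemma 3.

If all estimates have modulus at most $\eta^{-3}$, the cell *passes* and is discarded. Otherwise it *fails*. A failed cell of side $s_{\min}$ is kept. A larger failed cell is replaced by its four quarters, which are examined at once with the same data.

### 4.3 Validity of the tests

**Lemma 6.** *With probability at least $1-\eta^2$ the following statements hold in every cluster formed by Algorithm 1.*

*(a) For $0\le i\le T$, the set $E_i$ is nonempty and controls $\mathcal B(S_{i+1},l)$.*

*(b) Let $\hat A$ be any $n\times n$ matrix whose columns on the cluster equal those of $A$. If a cell of side $s$ fails, then each of its points is within $23s$ of $\Lambda_{\eta/2}(\hat A)$.*

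*Proof.* For a fixed matrix $W$ and independent sign vectors,
$$\mathbb E|\xi^TWy|^2=\|W\|_F^2,\qquad\mathbb E|\xi^TWy|^4\le9\|W\|_F^4,$$
where the second bound uses Khintchine's inequality twice. The Paley–Zygmund inequality gives $|\xi^TWy|\ge\|W\|_F/2$ with probability at least $1/16$. So at least one of $90L$ pairs achieves this, except with probability $\eta^8$.

Apply this to the columns of $\varphi(A)^j$ indexed by $S_{i+1}$, which are supported in the cluster. The polynomials (14) for all possible cells are determined before the signs of round $i$ are drawn. There are at most $\eta^{-3}$ pairs $(Q,j)$ per round, and at most $\eta^{-2}$ rounds over all clusters and repetitions. Thus, with probability at least $1-\eta^2$, in every test
$$|\varphi^j|_{S_{i+1}}\le2\max_{(\xi,y)}|\xi^T\varphi(A)^jy|\qquad(1\le j\le m). \tag{15}$$

Assume (15). We show by induction that every cell discarded before round $i$ has a certificate on $S_i$. By Lemma 4 this implies (a). There is nothing to prove for $i=0$, and old certificates remain valid because $S_{i+1}\subset S_i$.

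Consider a test in round $i$. By (4), $\operatorname{dist}(\zeta_Q,E_i)\ge\eta^6$, so $\|\varphi^j\|_{E_i}\le2^{O(L^2)}$. By Lemma 3, each estimate has error at most $1$ when $C_0$ is large. Also $\|\psi\|_{E_i}\le\eta^{24}$, so
$$|\psi|_{\mathcal B(S_{i+1},l)}\le\eta^{16}. \tag{16}$$

If $Q$ passes, (15) gives $|\varphi^j|_{S_{i+1}}\le\eta^{-4}$ for $0\le j\le m$. For $\zeta\in Q$ put $\alpha=(\zeta_Q-\zeta)/d$, so that $|\alpha|\le1/2$, and define
$$\rho_Q=\frac1d\sum_{j<m}\alpha^j\varphi^{j+1}.$$
Since $\zeta-t=(\zeta_Q-t)-\alpha d$ and $(\zeta_Q-t)\varphi=d(1-\psi)$, the sum telescopes:
$$h_Q=\alpha^m\varphi^m+\psi\sum_{j<m}\alpha^j\varphi^j.$$
Therefore
$$|\rho_Q|_{S_{i+1}}\le2\eta^{-4}/d\le\eta^{-6},\qquad|h_Q|_{S_{i+1}}\le3\eta^{12}\le\eta^{10}.$$
This is a certificate, which completes the induction.

For (b), suppose that the closed disc of radius $d$ about $\zeta_Q$ misses $\Lambda_{\eta/2}(\hat A)$. The resolvent of $\hat A$ is bounded by $2/\eta$ there, so Cauchy's estimates give
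$$\|d^j(\zeta_QI-\hat A)^{-j}\|\le2d/\eta\le128/\eta.$$
Polynomials of degree at most $l$ in $A$ and in $\hat A$ agree on vectors supported in $S_{i+1}$. Hence
$$\varphi(A)^jy=d^j(\zeta_QI-\hat A)^{-j}(I-\psi(A))^jy.$$
By (16) its norm is at most $256\|y\|/\eta$. All estimates are then at most $256n/\eta+1\le\eta^{-3}$, and the cell passes. So for a failed cell the disc meets $\Lambda_{\eta/2}(\hat A)$, and (b) follows from $16s+7s=23s$. ∎

### 4.4 The number of rounds

A cell can be tested only when $F_i$ is large near it. Discarding cells allows the next polynomial to be large in new places. We must show that this process does not advance too slowly. The proof compares it with the walk on spheres [27]. The barrier below plays the role of the $O(\log^2(1/\eta))$ bound on the length of that walk in the plane [28].

**Lemma 7.** *Assume the conclusions of Lemma 6. Consider a cluster formed with trial degree $k$. Suppose that some $\hat A$ with $\|\hat A\|\le1$ and $k_\eta(\hat A)\le k$ has the same columns as $A$ on the cluster. If $C_1$ is large enough, then $|F_T(0)|\ge\eta^{-24}$.*

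*Proof.* Let $\Sigma=\Lambda_{\eta/2}(\hat A)$, a nonempty compact subset of $\{|\zeta|\le3/2\}$, and let $\delta(\zeta)=\operatorname{dist}(\zeta,\Sigma)$. Let $p$ be a polynomial attaining $k_\eta(\hat A)$. Define
$$U=\frac Nk\log_2|2p|,\qquad G_i=\max(0,\log_2|F_i|).$$
The function $U$ is subharmonic and $U(0)=N/k$. The smallest singular value is 1-Lipschitz, so $U\le0$ wherever $\delta\le\eta/2$.

Call $\zeta$ *free* if $|\zeta|\le12$ and $\delta(\zeta)\ge\eta/2$. For a free point, let $\operatorname{av}$ denote the average over the circle of radius $r=\delta(\zeta)/50$ about $\zeta$.

*Step 1: one round acts as an averaging.* We claim that at every free point
$$G_{i+1}(\zeta)\ge\operatorname{av}G_i-25L. \tag{17}$$
This is trivial if $G_i\le25L$ on the circle. Otherwise $|F_i(w)|>\eta^{-25}$ at some point $w$ of the circle.

Suppose that a cell $Q$ of $E_{i+1}$, of side $s$, contains a point $t$ with $|t-\zeta|\le2r$. Either $Q=X$ and $s=4>r$, or the parent of $Q$ has failed a test. In the second case Lemma 6(b) gives $48r\le\delta(t)\le46s$. Thus $s>r>s_{\min}$ in both cases. Since $|t-w|\le3r<3s$, we have $w\in Q^*$. So $Q$ was tested in round $i$ and was discarded or split, a contradiction.

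The closed disc of radius $r$ about $\zeta$ is therefore at distance at least $r\ge\eta^6$ from $E_{i+1}$, and $\log_2|F_{i+1}|$ is harmonic on it. Apply (6) for $E_{i+1}\subset E_i$ to $f=F_i$ and to $f=1$. This gives $G_i\le\log_2|F_{i+1}|+9L$ on the circle. Averaging proves (17).

*Step 2: a barrier.* On $\Omega=\{|\zeta|\le13\}$ put
$$Y=\log_2(16/\delta)>0,\qquad V=5L^2-\min(Y,2L)^2.$$
Then $L^2\le V\le5L^2$, and $V$ is a nondecreasing function of $\delta$.

Let $\zeta$ be free, with nearest point $t_0\in\Sigma$. Then $Y\le2L$ at $\zeta$ and on its circle. The function $\log_2(16/|\cdot-t_0|)$ is harmonic on the disc, is at most $Y$, and equals $Y$ at $\zeta$. So $\operatorname{av}Y\ge Y(\zeta)$.

On the third of the circle that faces $t_0$ we have $\delta^2\le\delta(\zeta)^2-\delta(\zeta)r+r^2$, and hence $Y\ge Y(\zeta)+1/100$. It follows that
$$\operatorname{av}Y^2\ge Y(\zeta)^2+\operatorname{av}\,(Y-Y(\zeta))^2\ge Y(\zeta)^2+c_0,\qquad c_0=1/30000.$$
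Equivalently,
$$\operatorname{av}V\le V(\zeta)-c_0. \tag{18}$$

*Step 3: contraction.* Suppose that $U-G_i\le aV$ on $\Omega$, with $a\ge a_*:=50L/c_0$. At a free point, (17), (18) and subharmonicity give
$$U-G_{i+1}\le aV-ac_0+25L\le a'V,\qquad a'=\Big(1-\frac{c_0}{10L^2}\Big)a.$$
The same bound holds where $\delta<\eta/2$, because $U\le0$ there. It thus holds for $|\zeta|\le12$.

For $|\zeta|\ge9$, comparing linear factors gives
$$|F_{i+1}(\zeta)|\ge\frac14\Big(\frac{9-2\sqrt2}{4\sqrt2}\Big)^N\ge1.$$
So in this range $U-G_{i+1}=\frac1k\log_2|(2p)^N/F_{i+1}^k|$. The rational function is analytic there, including at infinity, and attains its maximum modulus on $|\zeta|=9$. On that circle $\delta\le10.5$, whereas $\delta\ge10.5$ for $|\zeta|\ge12$. By the monotonicity of $V$, the bound $U-G_{i+1}\le a'V$ extends to all of $\Omega$.

*Step 4: conclusion.* We have $|2p|\le1$ on a disc of radius $\eta/2$ centred in $\Sigma$. Bernstein's growth inequality gives $|2p|\le(29/\eta)^k$ on $\Omega$. Hence $U-G_0\le2NL\le NV$.

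By Step 3 and induction,
$$U-G_i\le\max\Big\{a_*,\ \Big(1-\frac{c_0}{10L^2}\Big)^iN\Big\}\,V.$$
Since $N\le2^{2L}$, the maximum equals $a_*$ for $i\ge20L^3/c_0$. For $C_1\ge250/c_0+24$ we conclude that
$$G_T(0)\ge N/k-5L^2a_*\ge(C_1-250/c_0)L^3\ge24L.\qquad∎$$

### 4.5 Computational costs and proof of Theorem 1

*Communication.* The trees have depth $O(RL)=O(kL^8)$. The cores and the sets $S_i$ are found by breadth-first search in $O(R)$ steps. All vectors of a cluster are supported inside it, so clusters do not interfere.

A round consists of $O(lL)$ products and the pipelined transmission of $O(lL)$ numbers along the tree. It takes $O(kL^8)$ steps, as does line 6. There are $O(L^3)$ rounds per repetition and $6L$ repetitions, giving $O(kL^{12})$ steps for trial degree $k$. Smaller trial degrees add a geometric sum. The schedule depends only on $k$ and $L$, so the nodes follow it by counting steps.

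*Local work.* A cell $Q$ of side $s$ examined in round $i$ satisfies $|F_i|\le1$ at its centre. If all zeros of $F_i$ are at least $7Ns$ from the centre, then $|F_i(\zeta_Q)|\le(1+1/N)^N$ and the cell is not tested. So only $O(N^3)$ cells of each size are tested per round, and every region has $O(TLN^3)$ cells.

The leader's data are rational numbers of polynomial length. It can therefore carry out Lemmas 1 and 2 and all tests exactly, with a number of bit operations polynomial in $k$ and $L$.

*Accuracy.* Assume the conclusions of Lemma 6. Whenever line 6 closes a core, (4) gives $\operatorname{dist}(0,E_T)\ge\eta^6$, so $\|f\|_{E_T}\le2\eta^{-6}$. By (10),
$$\|b_{\mathcal C}-Af(A)b_{\mathcal C}\|=\|F_T(A)b_{\mathcal C}\|/|F_T(0)|\le\eta^{16}\|b_{\mathcal C}\|.$$
By Lemma 3, the computed contribution has residual at most $\eta^2\|b_{\mathcal C}\|$ and norm at most $\eta^{-15}\|b_{\mathcal C}\|$. This holds at every trial degree and does not use (1).

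*Termination.* Now let $k$ be as in Theorem 1, and consider the trial degree in $[k,2k)$. For large $C_0$, the cluster of a leader $v$ lies in $\mathcal B(v,C_0kL^8)$. Lemma 7 with $\hat A=A_v$ shows that every core formed at this trial degree is closed. By Lemma 5, some node remains open after the $6L$ repetitions with probability at most $n(2/3)^{6L}\le\eta^2$.

So with probability at least $1-2\eta^2\ge1-\eta$, the closed cores partition the nodes, and $\bar x$ no longer changes. The residuals of the contributions sum to at most $\eta^2\sqrt n\,\|b\|\le\eta^{3/2}\|b\|$. Rounding $b$ and adding the contributions changes the residual by at most $\eta^{-O(1)}\epsilon\|b\|$. This proves Theorem 1. ∎

## 5 Comparison with other methods

We use the following classical consequence of the alternation theorem, see [29]. Let $\Sigma\subset\mathbb R\setminus\{0\}$ be compact, and suppose that
$$\tau=\min\{\|p\|_\Sigma:\ \deg p\le j,\ p(0)=1\}>0.$$
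Then there is a probability measure $\mu$ on exactly $j+1$ points of $\Sigma$ such that
$$\int|p|^2\,d\mu\ge\tau^2\qquad\text{whenever }\deg p\le j,\ p(0)=1. \tag{19}$$

### 5.1 Optimality for prescribed eigenvalue intervals

The next statement uses the familiar path argument for distributed lower bounds, cf. [30]. It shows that only the polylogarithmic factor in (2) can be improved.

**Proposition 1.** *Let $\mathcal I\subset[-1,1]$ be as in Remark 1, with $k=k(\mathcal I)\ge2$. There is a symmetric tridiagonal matrix of order $k$, with eigenvalues in $\mathcal I$, for which the following holds on the path graph. Every algorithm that runs for at most $k-2$ steps has relative residual above $1/2$, with probability at least $1/2$, for one of the right-hand sides $\pm e_1$. This is true even in exact arithmetic and when all nodes know $A$.*

*Proof.* Apply (19) with $j=k-1$, so that $\tau>1/2$, and let $A$ be the Jacobi matrix of $\mu$. The vectors with last entry zero form the Krylov subspace $\mathcal K_{k-1}(A,e_1)$. Each of them has residual at least $\tau$ for $b=e_1$.

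Run the algorithm on $e_1$ and on $-e_1$ with the same random bits, and call the outputs $x^\pm$. Node $k$ cannot distinguish the runs, so $(x^+-x^-)/2$ has last entry zero. Its residual is half the difference of the two residuals. For every choice of random bits, one of those therefore has norm at least $\tau$. ∎

### 5.2 A chain with isolated defects

A Krylov subspace method must use one polynomial for all parts of the domain. Algorithm 1 has no such constraint.

**Proposition 2.** *For every sufficiently large $\kappa$ there is an irreducible, symmetric positive definite tridiagonal matrix with constant diagonal and condition number $O(\kappa)$ that has two properties.*

*(a) For some $b$, no vector in $\mathcal K_j(A,b)$ with $j\le\sqrt\kappa/5$ has relative residual at most $1/2$.*

*(b) For every $b$, Algorithm 1 with $L=\lceil2\log_2\kappa\rceil$ reaches relative residual $\kappa^{-2}$ in $O(\log^{13}\kappa)$ steps, with probability at least $1-\kappa^{-2}$.*

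*Proof.* Start with diagonal entries $1/2$ and off-diagonal entries $1/8$, so that the spectrum lies in $[1/4,3/4]$. A *defect* replaces one symmetric pair of off-diagonal entries by $\beta\in(1/4,1/2)$. By interlacing, each defect creates at most one eigenvalue below $1/4$. The spectrum remains symmetric about $1/2$.

On the infinite chain with one defect, that eigenvalue is
$$\lambda(\beta)=\frac12-\beta-\frac1{64\beta},$$
and its eigenvector decays by the factor $1/(8\beta)\le1/2$ per node. The function $\lambda(\beta)$ takes every value in $(0,1/8]$.

Let $j=\lfloor\sqrt\kappa/5\rfloor$. Choose $j+1$ defects whose values $\lambda(\beta)$ are the Chebyshev extreme points of $[1/\kappa,1/8]$. Place them on a finite chain at distance $g=\lceil\log^{10}\kappa\rceil$ from each other and from the ends. Then $n\le1/\eta$.

Truncating the eigenvectors shows that $A$ has an eigenvalue within $2^{-\Omega(g)}$ of each chosen point. The points are $\Omega(1/\kappa)$ apart, so these eigenvalues are distinct and are all the eigenvalues below $1/4$. Thus $A$ is positive definite, $\|A\|\le1$, and the condition number is $O(\kappa)$.

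On $j+1$ points with Lagrange polynomials $\ell_i$, the minimax value is $\tau=1/\sum_i|\ell_i(0)|$. For the unperturbed extreme points the sum is the value of the Chebyshev polynomial of degree $j$ at $(\kappa+8)/(\kappa-8)$. This tends to $\cosh(2\sqrt8/5)<2$. The perturbation changes the sum by a factor $1+o(1)$. So $\tau>1/2$, and (19) supplies the vector $b$ in (a).

For (b), take $k=O(\log\kappa)$. A ball of radius $C_0kL^8=o(g)$ touches at most one defect. Let $A_v$ be $A$ with all other defects removed. It is a principal submatrix of an infinite chain with at most one defect. Hence its smallest eigenvalue satisfies $\lambda_1\ge1/\kappa$, and the others lie in $[1/4,1]$.

The polynomial $(1-t/\lambda_1)(1-t)^{k-1}$ is bounded on $\Lambda_\eta(A_v)$ by
$$\max\{\eta\kappa,\ 3\kappa(3/4+\eta)^{k-1}\}.$$
This is at most $1/2$ for a suitable $k=O(\log\kappa)$, so Theorem 1 applies. ∎

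## 6 Conclusions

Up to polylogarithmic factors in steps and precision, Greenbaum's bound for CG and the pseudospectral bound for GMRES can be attained in floating point arithmetic with nearest-neighbour messages alone. The solver is randomized and needs only a tolerance and crude upper bounds on the size and norm of the matrix. Its step count does not depend on the diameter of the machine, and it is governed by the hardest neighbourhood in the sense of (1).

Two questions remain. The first is how far the factor $L^{12}$ and the precision $O(L^4)$ can be lowered, since Proposition 1 does not rule out a constant overhead. The second is whether locally chosen shifts can improve pipelined solvers in double precision, which this analysis does not settle.
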